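# Sharp Bounds for the Local Worst-Case Excess Risk of Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training guards against attacks that move each input by at most $\varepsilon$. We determine how well it guards against attacks of the same size in Wasserstein distance. For networks with norm budget $K$, the known bound on the resulting local worst-case excess risk contains a term $K\varepsilon$. We first show that this term cannot be improved under misspecified models. We then study nonparametric regression with a Hölder regression function, nondegenerate noise and a design density bounded above and below. Here the term can be replaced by $\varepsilon^{3/4}$, and the exponent $3/4$ is exact in every dimension. The lower bound applies to every predictor whose adversarial risk is nearly optimal, whereas the regression function itself has excess risk $O(\varepsilon)$. For the Wasserstein distance of order $q$ the exact exponent is $(2q+1)/(2q+2)$. The upper bounds rest on a regularity theorem for minimizers of the adversarial risk.

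## 1. Introduction

Adversarial training (Madry et al., 2018) minimizes the risk under an attack that may move every input by a distance $\varepsilon$. This is a distributionally robust problem for the $\infty$-th Wasserstein distance (Pydi and Jog, 2021). A distribution shift, however, may move a few inputs far and leave the others alone. Such shifts are measured by Wasserstein distances of finite order, and the largest risk over a Wasserstein ball is called the local worst-case risk. It is natural to ask how much protection against them adversarial training provides.

Liu, Jiao, Wang and Huang (2023) gave an answer for ReLU networks with norm budget $K$. Their Corollary 2 bounds the 1-Wasserstein local worst-case excess risk of the adversarial estimator by

$$n^{-\alpha/(2d+3\alpha)}+K\varepsilon,\qquad K\asymp n^{(d+1)/(2d+3\alpha)},\tag{1}$$

up to a logarithmic factor. Here $n$ is the sample size, $d$ is the dimension and $\alpha$ is the smoothness of the target. For fixed $\varepsilon$, the second term grows with $n$. One might hope to replace it by $\varepsilon$, as their Corollary 1 does for the natural excess risk.

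In this paper we find how far that term can be improved. Our contributions are as follows.

- Without assumptions on the data distribution, the term $K\varepsilon$ is sharp up to the trivial cap of order one.
- In nonparametric regression it can be replaced by $\varepsilon^{3/4}$, and by no smaller order. Every predictor whose adversarial risk is within $c\varepsilon$ of the optimum may lose $\varepsilon^{3/4}$. This happens already for a linear regression function and an almost uniform design. Thus optimizing against pointwise attacks can make a predictor less robust to Wasserstein attacks, by an unbounded factor.
- We prove that minimizers of the adversarial risk stay uniformly within $O(\sqrt\varepsilon)$ of the regression function, and that their mean oscillation at every scale $s\ge\varepsilon$ is $O(s)$. For $d\ge3$ this yields the exact rate at which adversarial excess risk converts into local worst-case excess risk.

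**Table 1.** Bounds for the 1-Wasserstein local worst-case excess risk, in the worst case over distributions. The quantity $r_n$ is defined in (5).

| Distributions | Predictor | Liu et al. (2023) | This paper |
|---|---|---|---|
| Arbitrary | adversarial estimator | upper bound (1) | $\gtrsim\min\{1,K\varepsilon\}$ |
| Regression, $d\ge2$ | adversarial estimator | upper bound (1) | $\lesssim\varepsilon^{3/4}+r_n^{1/(d+1)}$ |
| Regression | adversarial estimator, large $n$ | upper bound (1) | $\asymp\varepsilon^{3/4}$ |
| Regression, $d\ge3$ | any, with adversarial excess risk $\le\tau$ | none | $\asymp\varepsilon^{3/4}+\tau^{1/(d+1)}$ |

Section 2 describes the setup, and Section 3 states the results. Section 4 presents the examples behind the lower bounds. Section 5 discusses related work, and Section 6 concludes. All proofs are in the Appendix.

**Notation.** We write $|S|$ for Lebesgue measure and $t_+,t_-$ for positive and negative parts. Distances in $\mathbb R^d$ are taken in $\|\cdot\|_\infty$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $d,\alpha,A,\nu,q,\theta$ introduced below. We call $\varepsilon>0$ *small* if it lies below such a constant.

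## 2. Problem setup

### 2.1 Adversarial risk and local worst-case risk

Let $(X,Y)\sim P$ take values in $\mathcal X\times[-1,1]$, where $\mathcal X=[0,1]^d$. A *predictor* is a Borel function $f:\mathcal X\to[-1,1]$. We use the quadratic loss unless stated otherwise. On this range it is 4-Lipschitz in each argument.

Let $B_r(x)=\{x'\in\mathcal X:\|x'-x\|_\infty\le r\}$. The natural and adversarial risks are

$$\mathcal R_P(f)=\mathbb E(f(X)-Y)^2,\qquad \widetilde{\mathcal R}_P(f,\varepsilon)=\mathbb E\sup_{x'\in B_\varepsilon(X)}(f(x')-Y)^2 .$$

Suprema of this kind are universally measurable, so the expectation is defined. We measure adversarial excess risk against all predictors:

$$\Delta(f)=\widetilde{\mathcal R}_P(f,\varepsilon)-\widetilde{\mathcal R}^\star,\qquad \widetilde{\mathcal R}^\star=\inf_{f'}\widetilde{\mathcal R}_P(f',\varepsilon).$$

Fix $q\in[1,\infty)$. Let $W_q$ be the $q$-th Wasserstein distance on $\mathcal X\times[-1,1]$ for the metric $\|x-x'\|_\infty+|y-y'|$. The local worst-case risk is

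$$\mathcal R_{P,q}(f,\varepsilon)=\sup_{Q:\,W_q(P,Q)\le\varepsilon}\mathcal R_Q(f).$$

### 2.2 Adversarial training with norm constraints

Let $\mathcal{NN}(W,L,K)$ be the class of ReLU networks $A_L\sigma(\cdots\sigma(A_0x+b_0)\cdots)$ with $L$ hidden layers of width at most $W$ that satisfy

$$\|A_L\|\prod_{i<L}\max\{\|(A_i,b_i)\|,1\}\le K.$$

Here $\|\cdot\|$ is the largest $\ell_1$ norm of a row. These networks are $K$-Lipschitz. Let $\mathcal F$ consist of their truncations to $[-1,1]$. Given $n$ independent observations with empirical distribution $P_n$, an *adversarial estimator* $\widehat f_n$ is any measurable minimizer of $\widetilde{\mathcal R}_{P_n}(f,\varepsilon)$ over $\mathcal F$.

For $\alpha\ge1$, let $\mathcal H^\alpha$ be the unit Hölder ball of $\mathbb R^d$, restricted to $\mathcal X$. All derivatives of order less than $\alpha$ are bounded by one, and those of order $\lceil\alpha\rceil-1$ are $(\alpha+1-\lceil\alpha\rceil)$-Hölder with constant one. Its members are $d$-Lipschitz. Following Liu et al. (2023), who take $q=1$, we define

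$$\mathcal E_q(f,\varepsilon)=\mathcal R_{P,q}(f,\varepsilon)-\inf_{f'\in\mathcal H^\alpha\cup\mathcal F}\mathcal R_{P,q}(f',\varepsilon).$$

### 2.3 The regression model

Fix $A>1$ and $\nu\in(0,1/2]$. Let $\mathcal M$ be the class of distributions that satisfy the following two assumptions.

**Assumption 1.** $X$ has a density $p$ on $\mathcal X$ with $1/A\le p\le A$.

**Assumption 2.** $Y=f_0(X)+\eta$, where $f_0\in\mathcal H^\alpha$, $\mathbb E(\eta\mid X)=0$ and $\mathbb E(|\eta|\mid X)\ge\nu$.

For $P\in\mathcal M$, the function $f_0$ minimizes the natural risk and is $d$-Lipschitz. Hence

$$\mathcal R_P(f_0)\le\widetilde{\mathcal R}^\star\le\widetilde{\mathcal R}_P(f_0,\varepsilon)\le\mathcal R_P(f_0)+4d\varepsilon,\tag{2}$$

$$\mathcal R_P(f_0)\le\inf_{f'\in\mathcal H^\alpha\cup\mathcal F}\mathcal R_{P,q}(f',\varepsilon)\le\mathcal R_{P,q}(f_0,\varepsilon)\le\mathcal R_P(f_0)+4d\varepsilon.\tag{3}$$

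In particular, the choice of benchmark class affects $\mathcal E_q$ only by $O(\varepsilon)$.

## 3. Non-asymptotic error bounds

### 3.1 The term $K\varepsilon$ is sharp under misspecified models

**Theorem 1.** *Let $W\ge3$, $L\ge1$, $K\ge128$ and $0<\varepsilon\le1/16$. Use either the absolute or the quadratic loss. There is a distribution $P$ such that, with probability at least $1-\exp(-n\min\{1,K\varepsilon\}/36)$, every adversarial estimator satisfies*

$$\mathcal E_1(\widehat f_n,\varepsilon)\ge\min\{1,K\varepsilon\}/24 .$$

The probability is bounded away from zero unless $K\varepsilon\lesssim1/n$, and in that case the second term of (1) is negligible. Any improvement of this term therefore needs assumptions on $P$.

### 3.2 Adversarial robustness can hurt distributional robustness

Define

$$\gamma_q=\frac{2q+1}{2q+2},\qquad\text{so that }\gamma_1=\frac34 .$$

**Theorem 2.** *For every small $\varepsilon$ there is $P\in\mathcal M$ such that every predictor $f$ satisfies*

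$$\Delta(f)\le c\varepsilon\quad\Longrightarrow\quad\mathcal E_q(f,\varepsilon)\ge c\,\varepsilon^{\gamma_q}.\tag{4}$$

*Moreover, there is a single $P\in\mathcal M$ for which (4) holds along a sequence of attack levels tending to zero. In both cases $f_0$ is linear and the noise is independent of $X$.*

The theorem concerns all predictors, so it does not depend on the architecture or the training algorithm. One shifted distribution $Q$, which changes no response, defeats all of these predictors at once. The constant $A$ may be arbitrarily close to one.

By (2) and (3), both $\Delta(f_0)$ and $\mathcal E_q(f_0,\varepsilon)$ are at most $4d\varepsilon$. The threshold $c\varepsilon$ in (4) is therefore optimal up to a constant. Reducing the adversarial excess risk of $f_0$ by a constant factor can multiply its 1-Wasserstein excess risk by order $\varepsilon^{-1/4}$.

### 3.3 Matching upper bounds

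Write $\omega_sf(x)=\sup_{B_s(x)}f-\inf_{B_s(x)}f$ for the oscillation of $f$ at scale $s$.

**Theorem 3.** *Let $P\in\mathcal M$ and let $\varepsilon$ be small. The adversarial risk has a minimizer among all predictors. Every minimizer $g$ satisfies*

*(a) $\sup_{\mathcal X}|g-f_0|\le C\sqrt\varepsilon$;*

*(b) $\int_{\mathcal X}\omega_sg(x)\,dx\le Cs$ for all $s\ge\varepsilon$.*

No continuity of the design density is required. Part (a) limits the height of the jumps of $g$. On its own it would only give $\mathcal E_1(g,\varepsilon)\lesssim\sqrt\varepsilon$. Part (b) limits the mass that lies near the jumps. Together they give the exact exponent.

**Theorem 4.** *Let $0<\theta<1/2$ and $\theta\le q/(q+d)$. For $P\in\mathcal M$ and small $\varepsilon$, every predictor satisfies*

$$\mathcal E_q(f,\varepsilon)\lesssim\varepsilon^{\gamma_q}+\Delta(f)^\theta .$$

*If $d\ge3$ and $q<d$, then uniformly over $\tau\in[0,1]$ and small $\varepsilon$,*

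$$\sup_{P\in\mathcal M}\ \sup_{f:\,\Delta(f)\le\tau}\mathcal E_q(f,\varepsilon)\asymp\varepsilon^{\gamma_q}+\tau^{q/(q+d)}.$$

We now return to the adversarial estimator. Put

$$r_n=\min\{K,W\}^{-1/(2d+3)}+\frac{K\varepsilon}{n}+WL\sqrt{\frac{\log(W^2L)\log n}{n}}.\tag{5}$$

**Corollary 1.** *Let $n,W\ge2$, $K\ge1$ and $L\ge2\lceil\log_2d\rceil+2$. Let $\varepsilon$ be small and let $\theta$ be as in Theorem 4. Then*

$$\sup_{P\in\mathcal M}\mathbb E\,\mathcal E_q(\widehat f_n,\varepsilon)\lesssim\varepsilon^{\gamma_q}+r_n^\theta .$$

*If $r_n\le c\varepsilon$, the left side is also at least $c\varepsilon^{\gamma_q}$.*

Liu et al. (2023) take $K$ as in (1) and $WL\asymp n^{(2d+\alpha)/(4d+6\alpha)}$. With this choice and a fixed depth, $r_n$ decays polynomially in $n$. Once $n$ exceeds a fixed power of $1/\varepsilon$, the worst-case expected excess risk of their estimator over $\mathcal M$ is therefore of exact order $\varepsilon^{\gamma_q}$. We do not claim that the term $r_n^\theta$ is optimal. When $\varepsilon$ is very small relative to $n$, (1) remains the better bound.

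## 4. Examples

### 4.1 Staircases

Choose a constant $a\in(0,1/2]$ such that $f_0(x)=ax_1$ belongs to $\mathcal H^\alpha$. Let $\eta=\pm1/2$ be a fair sign independent of $X$. Set

$$\delta=\min\{1/2,\,1-1/A\},\qquad k=\big\lceil2/\sqrt{\delta\varepsilon}\,\big\rceil,\qquad z_j=j/k,\qquad V_\varepsilon=\bigcup_{j=1}^{k-1}[z_j-\varepsilon,z_j+\varepsilon].$$

For a Borel set $V^*\subset[0,1]$, let $P_{V^*}$ have design density $p_0$ where $x_1\in V^*$ and $p_1$ elsewhere, with

$$p_1=(1-\delta|V^*|)^{-1},\qquad p_0=(1-\delta)p_1.$$

Then $P_{V^*}\in\mathcal M$, $1/2\le p_0\le1$ and $p_1\ge1$. Theorem 2 uses $V^*=V_\varepsilon$, or a union of such sets.

The mechanism is as follows. The adversarial risk charges a predictor for its variation, weighted by the design density. Placing all the variation inside $V_\varepsilon$ saves order $\delta\varepsilon$ and costs order $k^{-2}$ in accuracy. Nearly optimal predictors therefore resemble staircases with steps of order $\sqrt\varepsilon$.

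A Wasserstein attack can push the inputs within distance $s$ of a step across it. This uses a budget of order $ks^{q+1}$ and raises the risk by order $s$. Setting $ks^{q+1}\asymp\varepsilon^q$ gives $s\asymp\varepsilon^{\gamma_q}$.

### 4.2 Spikes

Let $X$ be uniform and let $Y=\pm1/2$ be an independent fair sign. Divide $\mathcal X$ into $N^d$ equal cubes, let $Z$ be the set of their centers, and put

$$f_N(x)=(1-\operatorname{dist}(x,Z)/\varepsilon)_+ .$$

A pointwise attack reaches a spike only from distance $2\varepsilon$. A Wasserstein attack can draw mass from much farther away. This example produces the term $\tau^{q/(q+d)}$ in Theorem 4.

## 5. Related work

The bound (1) of Liu et al. (2023) is the closest earlier result, and we use their estimator and their criterion. Sinha et al. (2018) train directly against Wasserstein attacks, and Bai et al. (2023) evaluate such attacks on trained networks. Bartl et al. (2021) and Gao et al. (2024) expand the local worst-case risk to first order in $\varepsilon$ for regular loss functions. Theorem 2 shows that the optimal adversarial predictors do not obey a linear bound uniformly in $\varepsilon$.

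Peng and Yang (2025) found minimax rates for estimating a regression function under pointwise attacks. Peng (2026) determined the bias that adversarial training causes in this estimation problem. For $d=1$ he also proved a sup-norm bound whose bias term, for Lipschitz targets, has the order in Theorem 3(a). In classification, Morris, Murray and Stinson (2026) bound the Hausdorff distance between adversarial and Bayes classifiers by $O(\sqrt\varepsilon)$, and by $O(\varepsilon)$ under more regularity. Those bounds measure distance to the target. They do not give the oscillation bound (b), which our exponent requires.

Several of our tools come from the calculus of variations. The view of adversarial training as nonlocal total variation regularization is due to Bungert, García Trillos and Murray (2023). The proof of Theorem 3 adapts the classical density estimates for minimal surfaces. Versions of these appear in Cesaroni et al. (2018) for Minkowski-type perimeters and in Chambolle et al. (2017) for total variation denoising. Jalalzai (2014) showed that a weight in the total variation can create jumps, which is the idea behind Section 4.1.

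## 6. Conclusions

The term $K\varepsilon$ in the local worst-case excess risk of adversarial training cannot be improved under misspecified models. In nonparametric regression it can be replaced by $\varepsilon^{3/4}$, and no smaller order is possible for any predictor that is nearly optimal against pointwise attacks.

We leave three questions open. The first is how the exponent changes when the design density is smooth, or when the noise may vanish. The second is the optimal dependence on $n$ in Corollary 1. The third is the exact rate in the regression model when $K$ is too small for the network to approach the optimal adversarial risk.

## Appendix A. Auxiliary lemmas

We use three published results.

**(F1) Sobolev–Poincaré inequality.** Let $B\subset\mathbb R^d$ be a box whose sides differ by at most a factor of two. Let $\phi$ be Lipschitz, with mean $\bar\phi$ on $B$. Then $\|\phi-\bar\phi\|_{L^{d/(d-1)}(B)}\le C\int_B|\nabla\phi|$. For $d=1$ the norm is the sup norm.

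**(F2) Approximation** (Jiao et al., 2023, Theorem 3.2, with smoothness one). Let $K\ge1$, $W\ge CK^{(2d+1)/(2d+2)}$ and $L\ge2\lceil\log_2d\rceil+2$. Then every function in $\mathcal H^1$ lies within $CK^{-1/(d+1)}$ of $\mathcal{NN}(W,L,K)$ in the sup norm.

**(F3) Covering numbers** (Anthony and Bartlett, 1999, Theorem 12.2, with the pseudo-dimension bound of Bartlett et al., 2019). Let $n,W\ge2$. On any $N$ points, $\mathcal F$ has a sup-norm cover of radius $1/n$ whose log-cardinality is at most $CW^2L^2\log(W^2L)\log(nN)$.

For $r\le1$, the set $B_r(x)$ is a box with sides between $r$ and $2r$. For a predictor $f$ put

$$u_f(x)=\sup_{B_\varepsilon(x)}f,\qquad l_f(x)=\inf_{B_\varepsilon(x)}f,\qquad m_f=\frac{u_f+l_f}2,\qquad\rho_f=\frac{u_f-l_f}2 .$$

Then $\widetilde{\mathcal R}_P(f,\varepsilon)=\mathbb E D_f^2$, where

$$D_f(x,y)=\max\{u_f(x)-y,\ y-l_f(x)\}=|m_f(x)-y|+\rho_f(x)\le2.$$

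For $P\in\mathcal M$, expanding the square gives

$$\widetilde{\mathcal R}_P(f,\varepsilon)-\mathcal R_P(f_0)=\mathbb E\big[(m_f-f_0)^2+\rho_f^2+2\rho_f|m_f-Y|\big].\tag{6}$$

**Lemma 1.** *Any two predictors satisfy $\mathbb E(D_f-D_{f'})^2\le2\Delta(f)+2\Delta(f')$. The infimum $\widetilde{\mathcal R}^\star$ is attained.*

*Proof.* Since $0\le D_{(f+f')/2}\le(D_f+D_{f'})/2$, we have

$$\widetilde{\mathcal R}^\star\le\tfrac12\mathbb ED_f^2+\tfrac12\mathbb ED_{f'}^2-\tfrac14\mathbb E(D_f-D_{f'})^2.$$

This proves the first claim. Along a minimizing sequence $f_i$, the functions $D_{f_i}$ are therefore Cauchy in $L^2(P)$. Pass to a subsequence that converges almost surely, and let $g=\limsup f_i$. Then $D_g\le\lim D_{f_i}$ almost surely, so $g$ is a minimizer. ∎

For a predictor $f$ and a level $t$, define

$$E=\{u_f>t\},\qquad F=\{l_f>t\}\subset E,\qquad\Sigma=E\setminus F=\{l_f\le t<u_f\}.$$

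**Lemma 2.** *Let $B=B_r(x_0)$ with $r\le1$, and let $w=\min\{|B\cap E|,|B\setminus F|\}>0$. Then*

$$|B\cap\Sigma|\ge c\min\{w,\ \varepsilon w^{1-1/d}\}.$$

*Proof.* We may assume $|B\cap\Sigma|<w/2$. Then $B\cap F$ and $B\setminus E$ both have measure at least $w/2$. The function

$$\phi(x)=\big(1-\operatorname{dist}(x,\{f>t\})/\varepsilon\big)_+$$

equals one on $F$ and zero outside $E$. Its gradient is bounded by $1/\varepsilon$ and vanishes almost everywhere outside $\Sigma$. By (F1), $\frac12(w/2)^{1-1/d}\le C|B\cap\Sigma|/\varepsilon$. ∎

In the next two lemmas, $P\in\mathcal M$ and $g$ is a minimizer of the adversarial risk. The symbols $u,l,m,\rho,E,F,\Sigma$ refer to $g$ and to a level $t\in[-1,1)$. Fix $x_0\in\mathcal X$ and write

$$B_r=B_r(x_0),\qquad v(r)=|E\cap B_r|,\qquad\mu(x)=\mathbb E[(m(x)-Y)_+\mid X=x].$$

We fix a version of the conditional law of $Y$ for which Assumption 2 holds at every $x$. Since $\mathbb E(\eta_-\mid X)\ge\nu/2$, we have

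$$\mu\ge\nu/2-(f_0-m)_+ .\tag{7}$$

**Lemma 3.** *For every $r>0$,*

$$\int_{\Sigma\cap B_r}\mu\,p\,dx+\int_{F\cap B_r}(l-f_0)\,p\,dx\le2A\,[v(r+2\varepsilon)-v(r)].$$

*Proof.* For $\lambda>0$, let $g_\lambda=\max\{g-\lambda,t\}$ on $B_{r+\varepsilon}\cap\{g>t\}$, and let $g_\lambda=g$ elsewhere. The quotient $H_\lambda=(D_{g_\lambda}^2-D_g^2)/\lambda$ satisfies $|H_\lambda|\le4$. It vanishes unless $x\in E\cap B_{r+2\varepsilon}$.

Let $x\in F\cap B_r$ and $\lambda<l(x)-t$. Then $g_\lambda=g-\lambda$ on $B_\varepsilon(x)$. From $D_g^2=(m-y)^2+2\rho|m-y|+\rho^2$ we obtain

$$\limsup_{\lambda\downarrow0}H_\lambda\le-2(m-y)+2\rho=-2(l-y).$$

Let $x\in\Sigma\cap B_r$ and $\lambda<u(x)-t$. Then $l(x)\le g_\lambda\le u(x)-\lambda$ on $B_\varepsilon(x)$, so $D_{g_\lambda}\le\max\{u-\lambda-y,\ y-l\}$. Hence

$$\limsup_{\lambda\downarrow0}H_\lambda\le-2(u-y)\mathbf 1\{y<m\}\le-2(m-y)_+ .$$

On $E\cap B_{r+2\varepsilon}\setminus B_r$ we use $H_\lambda\le4$. Minimality gives $\mathbb EH_\lambda\ge0$, and the reverse Fatou lemma finishes the proof. ∎

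**Lemma 4.** *There are constants $c_1,c_2>0$ with the following property. Suppose that $g(x_0)>t$ and $\varepsilon\le R\le1$. Suppose also that $\mu\ge\nu/4$ on $\Sigma\cap B_R$ and $l-f_0\ge-\Lambda$ on $F\cap B_R$, where $0\le\Lambda\le c_1\varepsilon/R$. Then*

$$v(r)\ge(c_2r)^d\qquad\text{for }\varepsilon\le r\le R.$$

*Proof.* Since $B_\varepsilon\subset E$, we have $v(r)\ge\varepsilon^d$ for $r\ge\varepsilon$. With $c_2\le1/3$, this proves the claim for $r\le3\varepsilon$. We show that the claim passes from $r\in[\varepsilon,R]$ to $r+2\varepsilon$.

If $v(r)>|B_r|/2$, then $v(r+2\varepsilon)^{1/d}\ge r/2\ge(r+2\varepsilon)/6$.

Otherwise, Lemma 2 applies with $w=v(r)\ge\varepsilon^d$ and gives $|\Sigma\cap B_r|\ge c\varepsilon v(r)^{1-1/d}$. Also $\Lambda v(r)\le2c_1\varepsilon v(r)^{1-1/d}$, because $v(r)\le(2R)^d$. By Lemma 3,

$$2A[v(r+2\varepsilon)-v(r)]\ge\Big(\frac{c\nu}{4A}-2Ac_1\Big)\varepsilon\,v(r)^{1-1/d}.$$

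For sufficiently small $c_1$, this yields $v(r+2\varepsilon)\ge v(r)(1+z)$ with $z=c_3\varepsilon v(r)^{-1/d}$, for a constant $c_3\in(0,1]$. As $z\le1$, we have $(1+z)^{1/d}\ge1+z/(2d)$. Therefore

$$v(r+2\varepsilon)^{1/d}\ge v(r)^{1/d}+c_3\varepsilon/(2d).$$

The induction closes with $c_2=\min\{1/6,\ c_3/(4d)\}$. ∎

The model is invariant under $(g,Y)\mapsto(-g,-Y)$. Lemmas 3 and 4 therefore have mirror versions for the sets $\{l<t\}$.

## Appendix B. Proofs of theorems and corollaries

### B.1 Proof of Theorem 1

Write the loss as $|f(x)-y|^j$ with $j\in\{1,2\}$. Put $h=2\varepsilon+16/K\le1/4$ and $\beta=\varepsilon/h$. Then $4\varepsilon\le\beta\le1/2$ and $\beta\ge\min\{1,K\varepsilon\}/18$. Let $P$ put mass $1-\beta/2$ at $(0,-1)$ and mass $\beta/2$ at $(he_1,1)$.

Consider the network

$$\phi(x)=-\sigma(1)+\tfrac K8\sigma(x_1-\varepsilon)-\tfrac K8\sigma(x_1-\varepsilon-16/K).$$

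Its norm is at most $2(1+K/4)\le K$. Identity layers extend it to depth $L$ without changing the norm. It equals $-1$ on $B_\varepsilon(0)$ and $1$ on $B_\varepsilon(he_1)$, so its empirical adversarial risk is zero.

With probability at least $1-e^{-n\beta/2}$, the sample contains $(he_1,1)$. On this event every adversarial estimator has $\widehat f_n(he_1)=1$. Moving mass $\beta$ from $(0,-1)$ to $(he_1,-1)$ costs $\varepsilon$ in $W_1$. Thus $\mathcal R_{P,1}(\widehat f_n,\varepsilon)\ge2^j\beta$.

The constant $-1$ belongs to $\mathcal H^\alpha$, and its loss is at most $2^{j-1}(1+y)$. Its local worst-case risk is therefore at most $2^{j-1}(\beta+\varepsilon)$. Hence $\mathcal E_1(\widehat f_n,\varepsilon)\ge\beta-\varepsilon\ge3\beta/4$. ∎

### B.2 Proof of Theorem 2

Use the notation of Section 4.1 and write $V=V_\varepsilon$. We prove (4) for $P_{V^*}$ whenever $V^*=V\cup G\cup G'$, where

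- $G$ is a union of $J$ intervals with $|G|\le\delta/16$;
- $|G'|\le\varepsilon^2$;
- $\varepsilon$ is below a threshold that depends only on $J$ and the constants.

The constant $c$ in (4) will not depend on $J$.

Taking $G=G'=\emptyset$ gives the first assertion. For the second, note that $|V_\varepsilon|\lesssim\sqrt\varepsilon$. Choose $\varepsilon_1>\varepsilon_2>\cdots$ inductively and let $V^*=\bigcup_iV_{\varepsilon_i}$. If the sequence decreases fast enough, the three conditions hold at each $\varepsilon_i$, with $G$ the union of the earlier sets and $G'$ the union of the later ones.

**Step 1: a competitor.** Here $\mathcal R_P(f_0)=1/4$, and

$$\mathbb E(|m_f-Y|\mid X)=\max\{1/2,\ |m_f-f_0|\}.$$

Consider the staircase equal to $a(j+1/2)/k$ for $x_1\in[z_j,z_{j+1})$, with the last interval closed. It has $|m-f_0|\le a/(2k)$. Almost everywhere, $\rho=a/(2k)$ when $x_1\in V$ and $\rho=0$ otherwise. By (6),

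$$\widetilde{\mathcal R}^\star-\tfrac14\le\frac{a^2}{2k^2}+p_0a\varepsilon\le\frac{a\delta\varepsilon}{16}+p_0a\varepsilon.$$

**Step 2: reduction to one dimension.** Let $f$ be any predictor with $\Delta(f)\le a\delta\varepsilon/16$. Write $x=(t,\bar x)$. For $t\in I=[\varepsilon,1-\varepsilon]$ define

$$\psi(t)=\frac1{2\varepsilon}\int_{t-\varepsilon}^{t+\varepsilon}\int f(t',\bar x)\,d\bar x\,dt'.$$

This function is $(1/\varepsilon)$-Lipschitz. For almost every $t$,

$$\varepsilon|\psi'(t)|\le\int\rho_f(t,\bar x)\,d\bar x,\qquad|\psi(t)-at|\le\int(|m_f-f_0|+\rho_f)(t,\bar x)\,d\bar x .$$

By (6), Jensen's inequality and Step 1,

$$\int_Ip(t)\Big[\tfrac12(\psi(t)-at)^2+\varepsilon|\psi'(t)|\Big]dt\le p_0a\varepsilon+\frac{a\delta\varepsilon}8 .\tag{8}$$

**Step 3: the increase of $\psi$ occurs in $V$.** By (8), $\int_I(\psi-at)^2\le4\varepsilon$. Every subinterval of $I$ of length $\varepsilon^{1/3}$ therefore contains a point where $|\psi-at|\le2\varepsilon^{1/3}$.

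Apply this at both ends of a component of $I\setminus G$ of length $\lambda$. The integral of $(\psi')_+$ over that component is at least $a\lambda-5\varepsilon^{1/3}$. This bound is trivial if $\lambda<2\varepsilon^{1/3}$. Summing over the at most $J+1$ components gives

$$\int_{I\setminus G}(\psi')_+\ge a(1-2\varepsilon-\delta/16)-5(J+1)\varepsilon^{1/3}\ge a(1-\delta/8).\tag{9}$$

Inequality (8) also gives

$$p_0\int_I(\psi')_++p_0\int_I(\psi')_-+\delta p_1\int_{I\setminus V^*}|\psi'|\le p_0a+\frac{a\delta}8 .$$

Subtract $p_0$ times (9), and use $\delta\le p_0\le1\le p_1$. We obtain

$$\int_I(\psi')_-+\int_{I\setminus V^*}|\psi'|\le a/4.$$

Since $\int_{G'\cap I}|\psi'|\le\varepsilon$, a second use of (9) yields

$$\sum_{j=1}^{k-1}[\psi(z_j+\varepsilon)-\psi(z_j-\varepsilon)]=\int_V\psi'\ge a(1-\delta/8)-a/4-\varepsilon\ge a/2.\tag{10}$$

**Step 4: the attack.** Define $s$ by $2ks(3s)^q=\varepsilon^q$. Then $s\asymp\varepsilon^{\gamma_q}$, and $\varepsilon\le s<1/(2k)$ for small $\varepsilon$.

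If $|X_1-z_j|\le s$ for some $1\le j<k$, then with probability $p_0/p(X_1)$ replace $X_1$ by

$$z_j-2\eta\varepsilon+U,\qquad U\sim\mathrm{Unif}[-\varepsilon,\varepsilon].$$

All additional randomness is independent of $(X,\eta)$, and nothing else is changed. Call the new input $X'$, and let $Q$ be the law of $(X',Y)$.

The mass moved near each $z_j$ is exactly $2sp_0\in[s,2s]$, and it travels at most $3s$. Hence $W_q(P,Q)\le\varepsilon$. Moreover,

$$(f(X')-Y)^2\ge\tfrac14-2\eta\,(f(X')-f_0(X)).$$

The decision to move does not depend on $\eta$. So the last term has conditional mean zero on the unmoved mass. On the mass moved near $z_j$, it contributes a conditional mean of $\frac12[\psi(z_j+\varepsilon)-\psi(z_j-\varepsilon)]$. By (10), $\mathcal R_Q(f)\ge1/4+as/4$. By (3),

$$\mathcal E_q(f,\varepsilon)\ge as/4-4d\varepsilon\ge c\varepsilon^{\gamma_q}.\qquad∎$$

### B.3 Proof of Theorem 3

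Existence is part of Lemma 1.

**Part (a).** Let $T=\sup|g-f_0|$ and $R=\sqrt\varepsilon$. By symmetry we may assume $T=\sup(g-f_0)$. We may also assume $T\ge2(d+1)R$. Choose $x_0$ such that

$$g(x_0)>t:=f_0(x_0)+T-R.$$

Then $t\in(-1,1)$. On $B_R(x_0)$ we have

$$t-f_0\ge T-(d+1)R\ge T/2,\qquad l\ge f_0-T-d\varepsilon.$$

Thus $l-f_0\ge T/2$ on $F\cap B_R$. On $\Sigma\cap B_R$ we have $u>t$, and therefore $m\ge f_0-(d+1)R$. By (7), $\mu\ge\nu/4$ there when $\varepsilon$ is small.

Lemma 4 with $\Lambda=0$ now gives $v(R/2)\ge(c_2R/2)^d$. Lemma 3 gives

$$\min\{\nu/4,\,T/2\}\,v(r)\le2A^2[v(r+2\varepsilon)-v(r)],\qquad r\le R.$$

Sum this over $r=R/2+2j\varepsilon$ for $0\le j<\lfloor R/(4\varepsilon)\rfloor$. Since $v(R)\le(2R)^d$, the result is $\min\{\nu/4,T/2\}\le C\varepsilon/R=C\sqrt\varepsilon$. For small $\varepsilon$, this forces $T\le2C\sqrt\varepsilon$.

**Part (b).** By (a), the functions $u$, $l$ and $m$ are all within $C_1\sqrt\varepsilon$ of $f_0$. For small $\varepsilon$ we therefore have, at every $x$,

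$$\mathbb E[(m-Y)_+\mid X=x]\ge\nu/4,\qquad\mathbb E[(Y-m)_+\mid X=x]\ge\nu/4.\tag{11}$$

Then (6) and (2) give $\nu\,\mathbb E\rho\le4d\varepsilon$. Hence

$$\int\omega_\varepsilon g\le C\varepsilon.\tag{12}$$

Lemma 4 and its mirror version now apply at every point, with $\Lambda=C_1\sqrt\varepsilon$ and $R=c_1\sqrt\varepsilon/C_1$.

Fix $s\in[\varepsilon,R]$ and $x\in\mathcal X$. Let $t$ lie strictly between the infimum and the supremum of $g$ on $B_s(x)$. There are points $x',x''\in B_s(x)$ with $g(x')>t>g(x'')$. Apply Lemma 4 at $x'$ and its mirror version at $x''$, both with radius $s$. Each of the sets $\{u>t\}$ and $\{l<t\}$ then occupies measure at least $(c_2s)^d$ in $B_{2s}(x)$. By Lemma 2,

$$|\{l\le t<u\}\cap B_{2s}(x)|\ge c\,\varepsilon s^{d-1}.$$

Integrating over these levels $t$ gives

$$\omega_sg(x)\le\frac{C}{\varepsilon s^{d-1}}\int_{B_{2s}(x)}\omega_\varepsilon g .$$

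Now integrate over $x$ and use (12). This gives $\int\omega_sg\le C(s/\varepsilon)\int\omega_\varepsilon g\le Cs$.

For $s>R$, part (a) gives $\omega_sg\le2ds+C\sqrt\varepsilon\le Cs$ directly. ∎

### B.4 Proof of Theorem 4

**Upper bound.** Let $g$ be a minimizer, write $\Delta=\Delta(f)$, and set

$$e=\max\{(u_f-u_g)_+,\ (l_g-l_f)_+\}\le2.$$

If $y\le m_g(x)$, then $D_f-D_g\ge u_f-u_g$. If $y\ge m_g(x)$, then $D_f-D_g\ge l_g-l_f$. By (11), each of the events $Y\le m_g(X)$ and $Y\ge m_g(X)$ has conditional probability at least $\nu/8$. Lemma 1 therefore gives

$$\int e^2\le C\Delta.\tag{13}$$

Let $\bar e(x')$ be the mean of $e$ over $B_\varepsilon(x')$. For every $x''\in B_\varepsilon(x')$,

$$l_g(x'')-e(x'')\le f(x')\le u_g(x'')+e(x'').$$

Averaging over $x''$ shows that, for all $x$ and $x'$,

$$|f(x')-g(x)|\le\bar e(x')+\sup_{B_{2\varepsilon}(x')}|g-g(x)|.\tag{14}$$

Let $W_q(P,Q)\le\varepsilon$. Take an optimal coupling of $(X,Y)\sim P$ and $(X',Y')\sim Q$, and put $\xi=\|X'-X\|_\infty$. Then $\mathbb E\xi\le\varepsilon$, $\mathbb E|Y'-Y|\le\varepsilon$ and $\Pr(\xi>s)\le(\varepsilon/s)^q$.

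We first bound the last term in (14), evaluated at $(X,X')$. Let $s\ge\varepsilon$. By Theorem 3(a), the term is at most

$$\omega_{3s}g(X)+d(\xi+2\varepsilon)+C\sqrt\varepsilon\,\mathbf 1\{\xi>s\}.$$

By Theorem 3(b), this has expectation at most $C\{s+\sqrt\varepsilon(\varepsilon/s)^q\}$. The choice $s=\varepsilon^{\gamma_q}$ makes it $O(\varepsilon^{\gamma_q})$.

Next we bound $\mathbb E\bar e(X')$. It is zero if $\Delta=0$, so assume $\Delta>0$. For $s\ge\varepsilon$, on the event $\xi\le s$ we have $\bar e(X')^2\le\varepsilon^{-d}\int_{B_{2s}(X)}e^2$. By (13), Fubini's theorem and Markov's inequality,

$$\Pr(\bar e(X')>z)\le(\varepsilon/s)^q+C(s/\varepsilon)^d\Delta/z^2 .$$

If $z^2\ge\Delta$, choose $s=\varepsilon(z^2/\Delta)^{1/(q+d)}$. This gives $\Pr(\bar e(X')>z)\le C(\Delta/z^2)^\theta$. The same bound is trivial if $z^2<\Delta$. Since $2\theta<1$, integration over $z\in(0,2)$ gives $\mathbb E\bar e(X')\le C\Delta^\theta$.

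Finally, (2) gives $\mathcal R_P(g)\le\widetilde{\mathcal R}^\star\le\mathcal R_P(f_0)+4d\varepsilon$. Therefore

$$\mathcal R_Q(f)\le\mathcal R_P(g)+4\,\mathbb E|f(X')-g(X)|+4\,\mathbb E|Y'-Y|\le\mathcal R_P(f_0)+C(\varepsilon^{\gamma_q}+\Delta^\theta).$$

Together with (3), this proves the upper bound. When $q<d$, we may take $\theta=q/(q+d)$.

**Lower bound.** Theorem 2, applied to a minimizer, shows that the supremum is at least $c\varepsilon^{\gamma_q}$ for every $\tau\ge0$. If $\tau<2(4\varepsilon)^d$, this is enough, because for $d\ge3$ and $q\ge1$,

$$\frac{dq}{q+d}\ge\frac{3q}{q+3}\ge\gamma_q.$$

Otherwise use the example of Section 4.2, where $\widetilde{\mathcal R}^\star=1/4$. Let $N\ge1$ be the largest integer with $2(4N\varepsilon)^d\le\tau$. The adversarial loss of $f_N$ is at most $9/4$ within distance $2\varepsilon$ of $Z$, and it equals $1/4$ elsewhere. Hence $\Delta(f_N)\le\tau$.

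Put $\pi=(2N\varepsilon)^{dq/(q+d)}\le1$ and $s=\pi^{1/d}/(2N)$. Move each input within distance $s$ of $Z$ to its nearest center. The moved mass is $\pi$, and $\pi s^q=\varepsilon^q$, so the attack is admissible. The conditional risk is $5/4$ on the moved mass and at least $1/4$ elsewhere. By (3),

$$\mathcal E_q(f_N,\varepsilon)\ge\pi-4d\varepsilon,\qquad\pi\asymp\tau^{q/(q+d)}.$$

Combining this with the bound $c\varepsilon^{\gamma_q}$ completes the proof. ∎

### B.5 Proof of Corollary 1

It is enough to show that $\mathbb E\Delta(\widehat f_n)\le Cr_n$. The upper bound then follows from Theorem 4 and Jensen's inequality. If $r_n\le c\varepsilon$ with $c$ small enough, Markov's inequality shows that the hypothesis of (4) holds with probability at least $1/2$. The lower bound follows, since $\mathcal E_q(\widehat f_n,\varepsilon)\ge0$.

We start from

$$\mathbb E\Delta(\widehat f_n)\le\inf_{f\in\mathcal F}\Delta(f)+\mathbb E\sup_{f\in\mathcal F}\big[\widetilde{\mathcal R}_P(f,\varepsilon)-\widetilde{\mathcal R}_{P_n}(f,\varepsilon)\big].$$

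**Generalization error.** We follow Liu et al. (2023) and Mustafa et al. (2022). Symmetrize, and replace each ball $B_\varepsilon(X_i)$ by an $(\varepsilon/n)$-net with at most $(2n+1)^d$ points. This changes each loss by at most $4K\varepsilon/n$. Then replace $\mathcal F$ by the cover in (F3) on the union of the nets, which changes each loss by at most $4/n$. The maximal inequality for finite classes bounds the expectation by a constant times the last two terms of (5).

**Approximation error.** Let $g$ be a minimizer and let $h\in(0,1]$. Extend $g$ to $\mathbb R^d$ by composing it with the coordinatewise projection onto $\mathcal X$. Let $g_h(x)$ be its mean over $x+[-h,h]^d$. On $B_\varepsilon(x)$, the values of $g_h$ lie between the infimum and the supremum of $g$ on $B_{\varepsilon+h}(x)$. Hence

$$\Delta(g_h)\le4A\int(\omega_{\varepsilon+h}g-\omega_\varepsilon g).\tag{15}$$

We claim that the right side is $O(h)$. For $h\ge\varepsilon$, this is Theorem 3(b).

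For $h<\varepsilon$, fix a level $t$. Let $S_i\subset\mathcal X$ be the enlargement of $\{g>t\}$ by $\varepsilon+h$ in the first $i$ coordinates and by $\varepsilon$ in the others. On a line parallel to the $i$-th axis, the components of $S_{i-1}$ are intervals of length at least $\varepsilon$. Passing to $S_i$ adds length at most $h$ at each endpoint in $(0,1)$.

Consider the points of a component at distance less than $\varepsilon$ from such an endpoint. They belong to

$$\Sigma'_t=\Big\{x:\inf_{B_{2\varepsilon}(x)}g\le t<\sup_{B_{2\varepsilon}(x)}g\Big\},$$

and each of them is counted for at most two endpoints. Thus $|S_i\setminus S_{i-1}|\le(2h/\varepsilon)|\Sigma'_t|$. Sum over $i$, integrate over $t$, and repeat the argument for $-g$. By Theorem 3(b),

$$\int(\omega_{\varepsilon+h}g-\omega_\varepsilon g)\le\frac{4dh}\varepsilon\int\omega_{2\varepsilon}g\le Ch.$$

This proves the claim.

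The function $g_h$ is bounded by one and is $(d/h)$-Lipschitz, so $(h/d)g_h\in\mathcal H^1$. Put $K_0=\min\{K,W\}$ and $h=K_0^{-1/(2d+3)}$. We may assume that $K_0$ exceeds a large constant, since $\Delta\le4$.

Apply (F2) with norm budget $K_0h/d$, multiply the output layer by $d/h$, and truncate. This gives $f\in\mathcal F$ with

$$\|f-g_h\|_\infty\le Ch^{-1}(K_0h)^{-1/(d+1)}=Ch.$$

Hence $\Delta(f)\le\Delta(g_h)+4\|f-g_h\|_\infty\le CK_0^{-1/(2d+3)}$. ∎

## References

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Bai, X., He, G., Jiang, Y. and Obłój, J. (2023). Wasserstein distributional robustness of neural networks. *NeurIPS*.

Bartl, D., Drapeau, S., Obłój, J. and Wiesel, J. (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A* 477.

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.

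Bungert, L., García Trillos, N. and Murray, R. (2023). The geometry of adversarial training in binary classification. *Inf. Inference* 12.

Cesaroni, A., Dipierro, S., Novaga, M. and Valdinoci, E. (2018). Minimizers for nonlocal perimeters of Minkowski type. *Calc. Var. Partial Differential Equations* 57.

Chambolle, A., Duval, V., Peyré, G. and Poon, C. (2017). Geometric properties of solutions to the total variation denoising problem. *Inverse Problems* 33.

Gao, R., Chen, X. and Kleywegt, A. J. (2024). Wasserstein distributionally robust optimization and variation regularization. *Oper. Res.* 72.

Jalalzai, K. (2014). Discontinuities of the minimizers of the weighted or anisotropic total variation for image reconstruction. Preprint.

Jiao, Y., Wang, Y. and Yang, Y. (2023). Approximation bounds for norm constrained neural networks with applications to regression and GANs. *Appl. Comput. Harmon. Anal.* 65. arXiv:2201.09418.

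Liu, C., Jiao, Y., Wang, J. and Huang, J. (2023). Non-asymptotic bounds for adversarial excess risk under misspecified models. arXiv preprint, September 2023.

Madry, A., Makelov, A., Schmidt, L., Tsipras, D. and Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.

Morris, R., Murray, R. and Stinson, K. (2026). On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955.

Mustafa, W., Lei, Y. and Kloft, M. (2022). On the generalization analysis of adversarial learning. *ICML*.

Peng, J. (2026). On optimality of adversarial training for shallow ReLU networks in regression. arXiv:2612.32116.

Peng, J. and Yang, Y. (2025). Adversarial learning for nonparametric regression: Minimax rate and adaptive estimation. arXiv:2506.01267.

Pydi, M. S. and Jog, V. (2021). The many faces of adversarial risk. *NeurIPS*.

Sinha, A., Namkoong, H. and Duchi, J. (2018). Certifying some distributional robustness with principled adversarial training. *ICLR*.
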